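\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Vol}{{\rm Vol}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{On Zeroth-Order Stochastic Convex Optimization\\ via Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof of the theorem of Liang, Narayanan and Rakhlin that $\tO(n^{14}\epsilon^{-2})$ noisy evaluations suffice to minimize a bounded convex function of $n$ variables to accuracy $\epsilon$. The proof yields $\tO(n^{11}\epsilon^{-2})$. The method is an ellipsoid method that takes ordinary finite differences at a randomly shifted center. It works because the slopes of a convex function increase along every line, which forces these differences to have a small \emph{relative} error on average.
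\end{abstract}

\section{Introduction}

Consider an unknown convex function $f:K\to[0,1]$ on a known convex body $K\subset\mathbb{R}^n$. An algorithm chooses points of $K$ one after another and sees the value of $f$ at each of them, corrupted by noise. How many such oracle calls does it need in order to find a point whose value is within $\epsilon$ of the infimum?

\citet[Theorem 2]{LNR14} showed that $\tO(n^{14}\epsilon^{-2})$ calls are enough.\footnote{The notation $\tO(\cdot)$ hides powers of $\log n$, $\log(1/\epsilon)$ and $\log(1/\delta)$, where $\delta$ is the probability of failure.} This improved on the bounds obtained from the pyramid construction \citep{NY83,AFHKR13}. Their argument relies on the mixing time of the Ball Walk, on isotropic rounding from samples, and on a volume bound for cuts near the centroid. Better exponents have since been found. \citet{BLNR15} obtain $n^{7.5}$ from the conductance of Hit-and-Run. Cutting plane methods applied to a smoothed version of $f$ \citep{LG21,Car25,Lat24} reach $n^4$, and second order methods, which also estimate the curvature of a smoothed version, reach $n^3$ \citep{FHLM24,BJLR26,HZ26}. The simplest of these proofs that we know is that of \citet{Car25}. It combines the center of gravity method, isotropic position and spherical smoothing with a recursive, multiscale search for a point at which the smoothed gradient gives a valid cut.

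The aim of this paper is a simpler proof, rather than the best exponent. We obtain $\tO(n^{11}\epsilon^{-2})$, which implies the theorem of \citet{LNR14}. There is no sampling from a convex body, no centroid inequality, no smoothing, and no search for a good cutting point. The only facts we quote are the existence of subgradients and separating hyperplanes, Markov's inequality, and the Chernoff bound.

Here is the idea. In each epoch we pick a random point of a fine grid near the origin, estimate the gradient there by forward differences, and stretch space slightly in the estimated direction. Stretching increases the volume of the set of near-minimizers. Until a good point is found, however, this set stays in the unit ball, provided that the directions are accurate on average. Hence a good point is found quickly. Since only the direction of the gradient is used, a relative error of about $1/n$ is affordable. Now, along a grid line, the successive slopes of $f$ form a bounded increasing sequence, and such a sequence can change by a fixed percentage only logarithmically many times, apart from changes very close to zero. The step of the finite differences can therefore be chosen independently of $\epsilon$, up to logarithms. This is the source of the rate $\epsilon^{-2}$.

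Several ingredients are borrowed. Finite differences at a random point were used to compute subgradients by \citet{LSV18}. The closest argument to ours is the simplification of their work by \citet[Lemmas 10 and 11]{AGGW20}, who trap a subgradient between the backward and forward differences and telescope the gap. Their bound is on the absolute error. It turns function values of accuracy $\eta$ into gradients of accuracy of order $\sqrt\eta$, so that a direct application to a noisy oracle costs at least $\epsilon^{-4}$ calls. What we add, and have not seen elsewhere, is to telescope on a logarithmic scale (Lemma~\ref{lem:rel}). The stretching step is the space dilation of \citet{Shor70}. That the ellipsoid method tolerates shallow cuts and small angular errors is well known \citep{GLS88,KNT21}, and our way of adding up the increments of a squared norm in a changing metric follows the analysis of the online Newton step \citep{HAK07}.

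\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball, and $e_1,\dots,e_n$ for the standard basis. The set $K$ is compact and convex. It has nonempty interior, since otherwise we may work in its affine hull. The function $f:K\to[0,1]$ is convex, and $f^*=\inf_K f$. No Lipschitz or smoothness condition is imposed. As in \citet{LNR14}, the cost of an algorithm is the number of its calls to the noisy oracle.

A call at $x\in K$ returns $f(x)+\xi$. The noise is sub-Gaussian: given $x$ and the past, $\mathbb{E}e^{s\xi}\le e^{s^2\sigma^2/2}$ for all real $s$. Let $\hat f(x)$ denote the average of $N$ fresh calls at $x$. Even when $x$ depends on the past, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
P\big(|\hat f(x)-f(x)|>\eta\big)\le 2\exp\left(-\frac{N\eta^2}{2\sigma^2}\right).
\end{equation}

Choose affine coordinates in which a simplex of largest volume in $K$ has the vertices $0,\frac{e_1}{2n},\dots,\frac{e_n}{2n}$. Its volume is then $(2n)^{-n}/n!$. Replacing the vertex $\frac{e_i}{2n}$ by a point $y\in K$ multiplies this volume by $2n|y_i|$, so $|y_i|\le\frac1{2n}$. Thus, without any oracle calls, we have arranged that
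\begin{equation}\label{eq:position}
K\subseteq \tfrac12 B,\qquad \Vol(K)\ge (2n^2)^{-n}.
\end{equation}

\section{Space Dilation}

Fix $\mu\in(0,1)$. For a unit vector $u$, define the affine map
\[
S_u(y)=y+\mu\big(1+\langle u,y\rangle\big)u .
\]
It stretches space along $u$, away from the point $-u$. The following lemma is all that we need from the ellipsoid method.

\begin{lemma}[Effect of One Dilation]\label{lem:dilate}
The map $S_u$ multiplies volumes by $1+\mu$. If $y\in B$ and $\langle u,y\rangle\le\rho$ for some $\rho\ge0$, then
\[
\|S_u(y)\|^2\le\|y\|^2+4\mu\rho+4\mu^2 .
\]
\end{lemma}
\begin{proof}
The linear part $I+\mu uu^{\top}$ has determinant $1+\mu$. With $p=\langle u,y\rangle$, we have $\|S_u(y)\|^2=\|y\|^2+2\mu(1+p)p+\mu^2(1+p)^2$, where $p\le\rho$ and $0\le 1+p\le2$.
\end{proof}

\section{Finite Difference Query Algorithm}

This section explains how to choose the direction $u$. It applies to any convex body $K$ and any convex $f:K\to[0,1]$, and does not use \eqref{eq:position}. Fix $\alpha\in(0,1)$ and a positive integer $m$, and put
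\begin{equation}\label{eq:heta}
h=\frac{\mu}{m\sqrt n},\qquad \eta=\frac{\alpha h}{2\sqrt n}.
\end{equation}
The Query algorithm is:
\begin{enumerate}
\item Draw $x$ uniformly from the grid $\{0,h,\dots,(m-1)h\}^n$. The point $x$ and its $2n$ neighbors $x\pm he_i$ all have norm at most $\mu$. Call $x$ \emph{inside} if all these neighbors lie in $K$.
\item If $x$ is not inside, take a neighbor $z\notin K$. Return a unit vector $u$ such that $\langle u,y\rangle\le\langle u,z\rangle$ for all $y\in K$.
\item If $x$ is inside, form the $n+1$ estimates $\hat f(x),\hat f(x+he_1),\dots,\hat f(x+he_n)$, and set $\hat b_i=(\hat f(x+he_i)-\hat f(x))/h$. Return $u=\hat b/\|\hat b\|$, or $u=e_1$ if $\hat b=0$.
\end{enumerate}

For the analysis, define at an inside point $x$ the exact backward and forward differences and their relative gap,
\[
a_i=\frac{f(x)-f(x-he_i)}{h},\qquad b_i=\frac{f(x+he_i)-f(x)}{h},\qquad
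r(x)=\min\left\{1,\frac{\|b-a\|}{\|b\|+\alpha}\right\}.
\]
By convexity, $a_i\le b_i$. Set $r(x)=0$ if $x$ is not inside. The next lemma is the main point of the paper.

\begin{lemma}[Average Relative Error]\label{lem:rel}
$\displaystyle \mathbb{E}\,r(x)\le\frac{4n}{m}\log\left(1+\frac1{h\alpha}\right)$.
\end{lemma}
\begin{proof}
Let $J_i(x)=\int_{a_i}^{b_i}\frac{ds}{|s|+\alpha}$ if $x$ is inside, and $J_i(x)=0$ otherwise. Every $s\in[a_i,b_i]$ satisfies $|s|\le\|b\|+\|b-a\|$, and $\sum_i(b_i-a_i)\ge\|b-a\|$. Hence, at an inside point,
\begin{equation}\label{eq:J}
\sum_{i=1}^n J_i(x)\ \ge\ \frac{\|b-a\|}{(\|b\|+\alpha)+\|b-a\|}\ \ge\ \frac{r(x)}2 .
\end{equation}
Now fix $i$ and a line of $m$ grid points parallel to $e_i$. If $x$ and $x'$ are inside points of this line and $x_i<x_i'$, then $b_i(x)\le a_i(x')$ by convexity. So the intervals $[a_i,b_i]$ belonging to this line have disjoint interiors. They lie in $[-1/h,1/h]$, because $0\le f\le1$. The sum of $J_i$ over the line is therefore at most
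\[
\int_{-1/h}^{1/h}\frac{ds}{|s|+\alpha}=2\log\left(1+\frac1{h\alpha}\right).
\]
These lines partition the grid, so $\mathbb{E}J_i(x)\le\frac2m\log(1+\frac1{h\alpha})$. Sum over $i$ and apply \eqref{eq:J}.
\end{proof}

When $r(x)$ is small, the points that are better than $x$ cannot lie far in the direction $u$.

\begin{lemma}[Quality of the Direction]\label{lem:dir}
Let $y\in K\cap B$. If $x$ is inside, suppose that the $n+1$ estimates have error at most $\eta$ and that $f(y)<f(x)-6\alpha$. Then, whether or not $x$ is inside,
\[
\langle u,y\rangle\le\mu+2r(x).
\]
\end{lemma}
\begin{proof}
Write $r=r(x)$. If $x$ is not inside, then $\langle u,y\rangle\le\|z\|\le\mu$. If $r=1$, the claim follows from $\|y\|\le1$. So let $x$ be inside, with $r<1$. Then $x$ is an interior point of $K$, and $f$ has a subgradient $g$ at $x$. The subgradient inequality at $x\pm he_i$ gives $a_i\le g_i\le b_i$, and so $\|b-g\|\le\|b-a\|=r(\|b\|+\alpha)$. Also $\|\hat b-b\|\le2\eta\sqrt n/h=\alpha$. Therefore
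\[
\|\hat b-g\|\le\alpha+r(\|\hat b\|+2\alpha)\le r\|\hat b\|+3\alpha .
\]
Since $\|y-x\|\le2$, the subgradient inequality at $y$ gives
\[
\langle\hat b,y-x\rangle\le f(y)-f(x)+2\|\hat b-g\|<2r\|\hat b\| .
\]
The inequality is strict, so $\hat b\ne0$. Divide by $\|\hat b\|$ and use $\langle u,x\rangle\le\mu$.
\end{proof}

\section{Stochastic Convex Optimization}

Given $\epsilon,\delta\in(0,1)$, set
\[
\alpha=\frac\epsilon9,\qquad L=\left\lceil\log_2\frac{8n^2}{\alpha}\right\rceil,\qquad \mu=\frac1{32nL},\qquad m=\frac1{\mu^2},\qquad T=32n^2L^2 .
\]
Then \eqref{eq:heta} reads $h=\mu^3/\sqrt n$ and $\eta=\alpha\mu^3/(2n)$. Set also
\[
R=\left\lceil\log_2\frac2\delta\right\rceil,\qquad Q=RT(n+1),\qquad N=\left\lceil\frac{2\sigma^2}{\eta^2}\log\frac{4Q}{\delta}\right\rceil .
\]
A \emph{run} starts with the identity map $\mathcal T_0$ and performs two steps in each epoch $t=0,\dots,T-1$.
\begin{enumerate}
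\item \textbf{Query.} Apply the Query algorithm to the function $f_t=f\circ\mathcal T_t^{-1}$ on $K_t=\mathcal T_t(K)$, obtaining a grid point $x_t$ and a direction $u_t$. If $x_t$ is inside, record $\mathcal T_t^{-1}(x_t)\in K$ as a \emph{candidate}, together with its estimated value.
\item \textbf{Dilate.} Put $\mathcal T_{t+1}=S_{u_t}\circ\mathcal T_t$.
\end{enumerate}
The algorithm makes $R$ runs and outputs the candidate $\hat x$ with the smallest estimated value (or any point of $K$, if there is no candidate).

\begin{theorem}[Oracle Complexity with Noise]\label{thm:main}
For every convex $f:K\to[0,1]$, the output satisfies $f(\hat x)\le f^*+\epsilon$ with probability at least $1-\delta$. All oracle calls are made in $K$, and their number never exceeds
\[
QN=\tO\big(n^3+\sigma^2n^{11}\epsilon^{-2}\big).
\]
\end{theorem}
\begin{proof}
The algorithm forms at most $Q=O(Rn^3L^2)$ estimates, each from $N$ calls at a point of $K$. Since $1/\eta=O(n^4L^3/\epsilon)$, the bound on the number of calls follows.

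\emph{A good event.} Let $r_t$ be the relative gap of $f_t$ at $x_t$. Each of $32n$, $L$ and $\sqrt n/\alpha$ is at most $2^L$, so $1+\frac1{h\alpha}\le1+2^{7L}\le e^{8L}$. Conditionally on the past, Lemma~\ref{lem:rel} therefore bounds the expectation of $r_t$ by $4n\mu^2\cdot8L=\mu$. By Markov's inequality, whatever happened in earlier runs, a run satisfies
\begin{equation}\label{eq:good}
\sum_{t=0}^{T-1}r_t\le2\mu T
\end{equation}
with probability at least $1/2$. So all $R$ runs violate \eqref{eq:good} with probability at most $2^{-R}\le\delta/2$. By \eqref{eq:chernoff} and a union bound, some estimate has error greater than $\eta$ with probability at most $\delta/2$. Assume from now on that neither failure occurs, and fix a run that satisfies \eqref{eq:good}.

\emph{This run finds a good candidate.} Suppose, for a contradiction, that it has no candidate with $f\le f^*+8\alpha$. Choose $x^*\in K$ with $f(x^*)\le f^*+\alpha$, and let
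\[
G=(1-\alpha)x^*+\alpha K\subseteq K .
\]
Since $f$ is convex with values in $[0,1]$, we have $f\le f^*+2\alpha$ on $G$. Take $y\in G$ and put $y_t=\mathcal T_t(y)$. Then $f_t(y_t)=f(y)<f_t(x_t)-6\alpha$ whenever $x_t$ is inside. As long as $y_t\in B$, Lemma~\ref{lem:dir} thus lets us apply Lemma~\ref{lem:dilate} with $\rho=\mu+2r_t$, which gives
\[
\|y_{t+1}\|^2\le\|y_t\|^2+8\mu(\mu+r_t).
\]
By \eqref{eq:good}, the nonnegative terms $8\mu(\mu+r_t)$ add up to at most $24\mu^2T=3/4$. By \eqref{eq:position}, $\|y_0\|^2\le1/4$. By induction, $y_t\in B$ for all $t\le T$, and hence $\mathcal T_T(G)\subseteq B$. On the other hand, $(1+\mu)^T\ge2^{\mu T}=2^{nL}$, so Lemma~\ref{lem:dilate} and \eqref{eq:position} give
\[
\Vol(\mathcal T_T(G))=(1+\mu)^T\alpha^n\,\Vol(K)\ge\left(\frac{2^L\alpha}{2n^2}\right)^n\ge4^n>\Vol(B).
\]
This is a contradiction.

So some candidate has $f\le f^*+8\alpha$. The output has the smallest estimated value, and therefore $f(\hat x)\le f^*+8\alpha+2\eta\le f^*+\epsilon$.
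\end{proof}

\begin{remark}
For constant $\sigma$ and $\delta=\epsilon/n$, Theorem~\ref{thm:main} contains Theorem~2 of \citet{LNR14}, with $n^{11}$ in place of $n^{14}$ and with a bound on the number of calls that holds surely rather than in expectation. Equivalently, the suboptimality after $q$ calls is $\tO(n^{11/2}q^{-1/2})$. If the values of $f$ lie in a known interval of length $M>\epsilon$, rescaling them leaves $\sigma/\epsilon$ unchanged, so $M$ enters only through the logarithms.
\end{remark}

\begin{remark}
Besides its oracle calls, an epoch needs $2n$ membership tests for $K$, at most one separating hyperplane for $K$, and $O(n^2)$ arithmetic operations. The largest simplex serves only to cover all bodies at once. If we know that $K\subseteq\frac12B$ and that $K$ contains a cube of width $w$, we may keep the given coordinates and take $L=\lceil\log_2(8n^2/(w\alpha))\rceil$. The proof is unchanged.
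\end{remark}

\end{document}
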